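# Global convergence of piecewise linear interior point methods for monotone LCPs: the role of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PLIP method of Bellavia and Morini safeguards the Newton step by a direction of steepest descent among the solutions of the linearized complementarity equations. We ask whether this safeguard preserves global convergence on monotone linear complementarity problems (LCPs), where the Newton step alone suffices. It does not: on a linear program in two variables the method diverges from an open set of starting points. We then define steepest descent through a family of norms joining the Euclidean norm to the primal–dual scaled norm. The latter is the only member of the family for which the residual tends to zero on every feasible monotone LCP from every positive starting point. Neither bounded iterates nor strict feasibility are assumed. With the same norm, the method produces in the limit a Farkas certificate for every infeasible monotone LCP. Both properties also hold for a variant that solves no linear systems.

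*MSC:* 65K05; 90C33; 90C51

*Keywords:* Complementarity problems; Interior point methods; Steepest descent; Primal–dual scaling

## 1. Introduction

We consider the linear complementarity problem (LCP) of finding $x=(s,z)\in\mathbb R^{2n}_+$ such that

$$H(x)=\begin{pmatrix}F(x)\\ SZe\end{pmatrix}=0,\qquad F(x)=Ms+q-z. \tag{1.1}$$

Here $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. The problem is *monotone* if $M+M^T$ is positive semidefinite, and *feasible* if $F(x)=0$ for some $x\ge0$. Linear and convex quadratic programs give rise to monotone LCPs.

On nonlinear problems, interior point methods that backtrack along the Newton step may stall far from any solution [5,16]. The Piecewise Linear Interior Point (PLIP) method of Bellavia and Morini [2,3] was designed to avoid this. It uses a second direction $d_k$, which gives the steepest descent for $\|H\|^2$ among the vectors that satisfy the linearized complementarity equations and are no longer than the Newton step. In [3, Theorem 4.2] it is proved that $\|H(x_k)\|\to0$ if, besides smoothness conditions, the Jacobian is invertible and the iterates are bounded.

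For a monotone LCP the Jacobian is invertible at every positive point. Moreover, infeasible methods based on the Newton step solve feasible monotone LCPs with no assumption on the iterates [12,17,19], and this theory extends to $P_*$-matrices [10]. It is therefore natural to ask whether the second direction is harmless on these problems: *does the PLIP method solve every feasible monotone LCP?*

The classical arguments do not apply, since they use the fact that Newton steps keep $F(x_k)$ a multiple of $F(x_0)$. Analyses of inexact methods [1,8,20] allow a departure from this property by controlling the residual in the Newton equations. No such control is available for $d_k$.

We show that the answer depends on the norm that defines steepest descent. For $\theta\in[0,1]$, let PLIP($\theta$) be the method in which $d_k$ is defined through the norm

$$\|p\|_{x,\theta}^2=\sum_{i=1}^n\left[\Big(\frac{z_i}{s_i}\Big)^{\theta}(p_s)_i^2+\Big(\frac{s_i}{z_i}\Big)^{\theta}(p_z)_i^2\right]. \tag{1.2}$$

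Thus PLIP(0) is the method of [3], while $\theta=1$ gives the usual primal–dual scaling [17]. Under the parameter conditions of Sections 2 and 3, we prove the following.

- For each $\theta<1$ there is a strictly feasible linear program, with two nonnegative variables, two constraints and a unique solution, on which PLIP($\theta$) diverges from an open set of starting points (Theorem 5.1).
- PLIP(1) gives $\|H(x_k)\|\to0$ on every feasible monotone LCP, from every positive starting point (Theorem 4.1).
- On every infeasible monotone LCP, PLIP(1) drives $F(x_k)$ to the residual of least norm over $x\ge0$, which is a Farkas certificate (Theorem 4.2).

The last two results also hold for a method that drops the Newton step altogether and uses only products with $M$ and $M^T$. On the other hand, PLIP(1) can diverge on a strictly feasible $P_*$-problem (Theorem 5.1). Our results concern problem (1.1), which has no free variables, and we claim no rate of convergence.

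Gradient steps with a variable scaling exponent were studied for feasible primal methods in [15], and first-order barrier methods based on splitting in [18]. Newton methods on the hyperbolas $s_iz_i=\mu$ appear in [4,9]. Our convergence proof starts from the quantity $z^{*T}s+s^{*T}z$, where $(s^*,z^*)$ is a fixed reference point. This quantity is standard in the analysis of infeasible methods [17,19], and Permenter [9] uses a normalized form of it as a Lyapunov function for Newton steps. The new ingredient is a weighted least squares correction, bounded by a theorem of Dikin, Stewart and Todd, which makes it usable for scaled gradient steps too.

### 1.1. Notations

We set
$$A=(M\ \ {-I}),\qquad w=SZe,\qquad D=S^{-1}Z,\qquad \psi=\|H\|^2,$$
so that $F(x)=Ax+q$. Vectors of $\mathbb R^{2n}$ are split as $p=(p_s,p_z)$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|\cdot\|_x$ stands for $\|\cdot\|_{x,1}$, always taken at the current iterate. The subscript $k$ denotes evaluation at $x_k$ and is omitted when no confusion can arise. The letter $C$ denotes positive constants independent of $k$, which may change from line to line. We write $a\asymp b$ if $a/b$ lies between two positive constants.

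## 2. Backgrounds

Given $x>0$ and a centering parameter $\sigma$, let $\mu=\sigma s^Tz/n$ and $r=\mu e-w$. The linearized complementarity equations define the affine space

$$P=\{p\in\mathbb R^{2n}\mid Zp_s+Sp_z=r\}.$$

The Newton step $p^N$ is the vector of $P$ with $Ap^N=-F$. It exists and is unique when $M+D$ is nonsingular, and in particular for monotone problems. As in [3, Theorem 4.2], we assume throughout that $0<\sigma_k\le\bar\sigma<1$, and that $\sigma_k$ is bounded away from zero if $\|H_k\|\not\to0$.

Fix $\alpha\in(0,1/2)$ and $\gamma,\chi\in(0,1)$. Following [3,7], a step $\Delta x$ is *acceptable* if $x^+=x+\Delta x$ is positive and

$$\psi(x^+)\le\psi(x)+\alpha\nabla\psi(x)^T\Delta x, \tag{2.1}$$

$$\min_i w_i^+\ge\gamma_1\,e^Tw^+,\qquad e^Tw^+\ge\gamma_2\|F(x^+)\|. \tag{2.2}$$

Here $\gamma_1=\gamma\min_i(w_0)_i/e^Tw_0$ and $\gamma_2=\gamma\, e^Tw_0/\|F_0\|$. If $F_0=0$, any $\gamma_2>0$ may be used. We keep $\gamma$ constant, as in the experiments of [3].

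The classical linesearch method, called CLIP in [3], takes the first acceptable step among $\chi^i\lambda_1p^N$, $i=0,1,\dots$. Here $\lambda_1$ is the largest number in $(0,1]$ such that the first condition in (2.2) holds for all steps $\lambda p^N$ with $0<\lambda\le\lambda_1$.

We call a direction $p$ *admissible* if $p\in P$ and $F^TAp\le-\|F\|^2$. The Newton step is admissible. For $p\in P$ we have

$$\nabla\psi^Tp=2F^TAp+2w^Tr,\qquad (1-\bar\sigma)\|w\|^2\le-w^Tr\le\|w\|^2. \tag{2.3}$$

Hence

$$-\nabla\psi^Tp\ge2(1-\bar\sigma)\psi\ \text{ for admissible }p,\qquad -\nabla\psi^Tp^N\le2\psi. \tag{2.4}$$

The next lemma is standard; compare [3, Theorem 4.1].

**Lemma 2.1.** *Let $x>0$ satisfy the centering conditions (2.2) and let $p$ be admissible. There is $\bar\rho\in(0,1/2]$ such that $\rho p$ is acceptable for all $\rho\in(0,\bar\rho]$. The same $\bar\rho$ can be used when $x$ varies in a compact subset of the open orthant, $p$ is bounded and $\sigma$ is bounded away from zero.*

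**Proof.** For $x^+=x+\rho p$ we have $w^+=(1-\rho)w+\rho\mu e+O(\rho^2)$ and $\|F^+\|^2\le(1-2\rho)\|F\|^2+O(\rho^2)$. Therefore, for $\rho\le1/2$,

$$w_i^+-\gamma_1e^Tw^+\ge\rho(1-n\gamma_1)\mu-O(\rho^2),$$
$$(e^Tw^+)^2-\gamma_2^2\|F^+\|^2\ge2\rho\sigma(e^Tw)^2-O(\rho^2).$$

Since $n\gamma_1\le\gamma<1$, (2.2) holds for small $\rho$. Positivity is clear, and (2.1) follows from (2.4) and Taylor's formula. All the estimates are uniform under the stated conditions. □

We will also use the following theorem on weighted least squares.

**Lemma 2.2** (Dikin [6], Stewart [13], Todd [14]). *If $\tilde A$ has full row rank, the matrices $(\tilde A\tilde E\tilde A^T)^{-1}\tilde A\tilde E$ are uniformly bounded as $\tilde E$ ranges over all positive definite diagonal matrices.*

## 3. The PLIP($\theta$) method

The reference direction is

$$d=\operatorname{argmin}\{\nabla\psi^Tp\mid p\in P,\ \|p\|_{x,\theta}\le\|p^N\|_{x,\theta}\}. \tag{3.1}$$

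Let $d^0$ be the element of $P$ of least norm (1.2). Then $P=d^0+T$, where $T=\{(p_s,-Dp_s)\}$, and $d^0$ is orthogonal to $T$ in the inner product of (1.2). Let $g\in T$ represent the functional $p\mapsto\nabla\psi^Tp$ on $T$ in this inner product. The solution of (3.1) is

$$d=d^0-tg,\qquad t=\|p^N-d^0\|_{x,\theta}\,/\,\|g\|_{x,\theta}. \tag{3.2}$$

If $g=0$ we take $t=0$, in agreement with [3]. Since $p^N$ is feasible for (3.1), it follows from (2.3) that $d$ is admissible.

Let $\nu$ be the Euclidean angle between $p^N$ and $-\nabla\psi$, and fix $\hat\beta\in(0,1]$ and $\hat\nu>0$.

**Algorithm** (one iteration of PLIP($\theta$)).

1. Compute $p^N$ and $d$.
2. Choose $\beta\in[\hat\beta,1]$ and set
$$t^*=\min\left\{-\frac{\nabla\psi^Td}{2\|H'd\|^2},\ \beta\frac{\|p^N\|}{\|d\|}\right\}.$$
3. Let $\zeta(\lambda)$, $\lambda\in[0,1]$, be the piecewise linear path with nodes $0$, $t^*d$, $\beta p^N$, $p^N$, parametrized proportionally to Euclidean length.
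4. If $\cos\nu<\hat\nu$, let $\lambda$ be the parameter of the node $t^*d$. Otherwise choose $\lambda\in[\hat\beta,1]$.
5. While $\zeta(\lambda)$ is not acceptable, replace $\lambda$ by $\chi\lambda$.
6. Set $x^+=x+\zeta(\lambda)$.

Specific rules for the choices in Steps 2 and 4 are given in [3]. Our results hold for any rules. Step 5 terminates by Lemma 2.1. Note that $\theta$ enters only through (3.1).

We now specialize to $\theta=1$ and a monotone problem. Define

$$E=\begin{pmatrix}D^{-1}&0\\0&D\end{pmatrix},\qquad K=(M+D)D^{-1}(M+D)^T=AEA^T+M+M^T.$$

Then $\|p\|_x=\|E^{-1/2}p\|$, that is,

$$\|p\|_x^2=\sum_iw_i\left[\Big(\frac{(p_s)_i}{s_i}\Big)^2+\Big(\frac{(p_z)_i}{z_i}\Big)^2\right]. \tag{3.3}$$

Direct substitution gives

$$d^0=\tfrac12(Z^{-1}r,\,S^{-1}r),\qquad \|d^0\|_x^2=\tfrac12\sum_i r_i^2/w_i,\qquad \|x\|_x^2=2e^Tw, \tag{3.4}$$

$$g=\big(D^{-1}(M+D)^TF,\ -(M+D)^TF\big)=EA^TF+(F,\,-M^TF), \tag{3.5}$$

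$$Ag=KF,\qquad \|g\|_x^2=2F^TKF,\qquad \|p\|_x^2=2(Ap)^TK^{-1}Ap\quad(p\in T). \tag{3.6}$$

Monotonicity means that $K\succeq AEA^T$. Consequently,

$$0\preceq E^{1/2}A^TK^{-1}AE^{1/2}\preceq I,\qquad |F^TAp|\le\|g\|_x\|p\|_x\quad(p\in\mathbb R^{2n}). \tag{3.7}$$

The Newton step enters (3.2) only through the scalar $t$. This suggests the following *Gradient Interior Point* (GIP) method. With $d^0$ and $g$ given by (3.4) and (3.5), set

$$d=d^0-tg,\qquad t=\frac{\max\{0,\ \|F\|^2+F^TAd^0\}}{F^TAg}\quad(t=0\text{ if }F=0),$$

and take the first acceptable step among $\chi^id$, $i=0,1,\dots$. No linear system is solved. This $d$ is the admissible direction of least norm $\|\cdot\|_x$. Hence, for both PLIP(1) and GIP,

$$d=d^0-tg,\qquad 0\le t\|g\|_x\le\|d\|_x\le\|p^N\|_x. \tag{3.8}$$

## 4. Convergence results

In this section the problem is monotone, $x_0>0$ is arbitrary, and $\{x_k\}$ is generated by PLIP(1), GIP or CLIP. The convergence of CLIP is essentially known [12,19], and we include it for comparison. For all three methods the step has the form

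$$\Delta x_k=a_kp_k^N+b_kd_k,\qquad a_k,b_k\ge0.$$

We put
$$\rho_k=a_k+b_k,\qquad \tau_k=b_kt_k,\qquad \delta_k=-\nabla\psi_k^T\Delta x_k.$$

First, we describe a run along which $H_k$ does not tend to zero.

**Lemma 4.1.** *If $\|H_k\|\not\to0$, then*

(a) *the components of $w_k$ are bounded above, and bounded below by some $\underline w>0$;*

(b) *$\sum_k\delta_k<\infty$ and $\sum_k\rho_k<\infty$;*

(c) *$\sum_k\|\Delta x_k\|_{x_k}=\infty$.*

**Proof.** The sequence $\psi_k$ decreases to a positive limit. By (2.2), $\|H_k\|\le(1+1/\gamma_2)e^Tw_k$ and $(w_k)_i\ge\gamma_1e^Tw_k$, which gives (a). From (2.1) and (2.4) we get $\alpha\sum_k\delta_k\le\psi_0$ and $\delta_k\ge2(1-\bar\sigma)\rho_k\psi_k$, which gives (b).

Suppose that (c) fails. By (3.3), each component of $x_k$ grows at iteration $k$ by a factor of at most $1+\underline w^{-1/2}\|\Delta x_k\|_{x_k}$. So $\{x_k\}$ is bounded and, by (a), lies in a compact subset of the open orthant. Then $p_k^N$ and $d_k$ are bounded. They are also bounded away from zero, by (2.4). Let $\bar\rho$ be the uniform constant of Lemma 2.1. For GIP and CLIP we obtain $\rho_k\ge\chi\bar\rho$.

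For PLIP(1), (2.4) shows that $t_k^*$ is bounded away from zero. The length $l_k$ of the path lies between $\|p_k^N\|$ and $3\|p_k^N\|$. Every parameter $\lambda\le\min\{t_k^*,\bar\rho\}\|d_k\|/l_k$ gives an acceptable step, so the accepted parameter $\lambda_k$ is bounded away from zero. On the first segment of the path $\rho_k=\lambda_kl_k/\|d_k\|$, and on the other two $\rho_k\ge\min\{t_k^*,\hat\beta\}$.

In all cases $\rho_k$ is bounded away from zero, which contradicts (b). □

Next we construct the Lyapunov function. The set $F(\mathbb R^{2n}_+)$ is a polyhedron, so it has a unique element $F^*$ of least norm, and

$$F^{*T}(F(x)-F^*)\ge0\qquad\text{for all }x\ge0. \tag{4.1}$$

Fix $x^*=(s^*,z^*)\ge0$ with $F(x^*)=F^*$, and set

$$h=(z^*,s^*),\qquad y_k=K_k^{-1}AE_kh,\qquad \hat h_k=h-A^Ty_k.$$

Apply Lemma 2.2 with $\tilde A=\big(A\ \ (M+M^T)^{1/2}\big)$ and $\tilde E=\operatorname{diag}(E_k,I)$. It shows that the matrices $K_k^{-1}AE_k$ are bounded, and hence so are $y_k$ and $\hat h_k$. Since $F_k$ is bounded, we can choose a constant $C_0$ such that

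$$V_k:=h^Tx_k-y_k^TF_k+C_0\ \ge\ 1+h^Tx_k\qquad\text{for all }k.$$

**Lemma 4.2.** *If $\|H_k\|\not\to0$, then*

$$\|x^*\|_{x_k}\le CV_k,\qquad |\hat h_k^Tp|\le CV_k\|p\|_{x_k}\quad(p\in\mathbb R^{2n}), \tag{4.2}$$

*and*

$$V_{k+1}\le(1+C\rho_k)V_k-\tau_k\|F_k-F^*\|^2+C\tau_k\|g_k\|_{x_k}+a_k\big(\hat h_k^Tp_k^N+C\|p_k^N\|_{x_k}\big). \tag{4.3}$$

**Proof.** We omit the index $k$ and mark quantities at $x_{k+1}$ by $+$. We have

$$\|x^*\|_x^2=\|E^{1/2}h\|^2=\sum_i\frac{(s_iz_i^*)^2+(z_is_i^*)^2}{w_i}\le\frac{(h^Tx)^2}{\underline w}.$$

Also $E^{1/2}\hat h=(I-E^{1/2}A^TK^{-1}AE^{1/2})E^{1/2}h$, so $\|E^{1/2}\hat h\|\le\|E^{1/2}h\|$ by (3.7). This proves (4.2).

Since $F_+-F=A\Delta x$,

$$V_+-V=\hat h^T\Delta x-(y_+-y)^TF_+. \tag{4.4}$$

From $K_+-K=A(E_+-E)A^T$ we obtain

$$y_+-y=K_+^{-1}AE_+\,(I-E_+^{-1}E)\,\hat h.$$

The diagonal entries of $E_+^{-1}E$ are the numbers $\big((1+\Delta z_i/z_i)/(1+\Delta s_i/s_i)\big)^{\pm1}$. If $\|\Delta x\|_x\le\frac12\underline w^{1/2}$, then (3.3) gives $\|I-E_+^{-1}E\|\le C\|\Delta x\|_x$, and so $\|y_+-y\|\le C\|\Delta x\|_x$. The last bound also holds for longer steps, because $y$ and $y_+$ are bounded. By (3.4), $\|d^0\|_x$ and $\|x\|_x$ are bounded. Hence

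$$|(y_+-y)^TF_+|\le C\|\Delta x\|_x\le C\big(a\|p^N\|_x+b+\tau\|g\|_x\big). \tag{4.5}$$

It remains to estimate
$$\hat h^T\Delta x=a\,\hat h^Tp^N+b\,\hat h^Td^0-\tau\,\hat h^Tg.$$
By (4.2), $\hat h^Td^0\le CV$. By (3.5) and (3.6),

$$\hat h^Tg=h^TEA^TF+z^{*T}F-s^{*T}M^TF-y^TKF=-F^TAx^*,$$

where the first and last terms cancel by the definition of $y$. Now $Ax^*=Ax-(F-F^*)$. Therefore (4.1) and (3.7) yield

$$\hat h^Tg=F^T(F-F^*)-F^TAx\ge\|F-F^*\|^2-C\|g\|_x.$$

Substituting these bounds and (4.5) in (4.4), and using $V\ge1$, we get (4.3). □

We can now prove the first main result.

**Theorem 4.1.** *Let problem (1.1) be monotone and feasible, and let $\{x_k\}$ be generated by PLIP(1), GIP or CLIP from any $x_0>0$. Then $\|H_k\|\to0$.*

**Proof.** Suppose that $\|H_k\|\not\to0$. Here $F^*=0$, so $F=A(x-x^*)$. We need two bounds on the Newton step.

First, $p^N-d^0\in T$ and $A(p^N-d^0)=-A(x-x^*+d^0)$. By (3.6) and (3.7),
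$$\|p^N-d^0\|_x\le\sqrt2\,\|x-x^*+d^0\|_x.$$
Together with (3.4) and (4.2), this gives

$$\|p^N\|_x\le CV. \tag{4.6}$$

Second, $A(x+p^N-x^*)=0$, so monotonicity gives $(s+p^N_s-s^*)^T(z+p^N_z-z^*)\ge0$. Since $p^N\in P$, this reads

$$h^T(x+p^N)\le n\mu+(p_s^N)^Tp_z^N+s^{*T}z^*.$$

The equation $z_i(p^N_s)_i+s_i(p^N_z)_i=r_i$ implies $(p_s^N)_i(p_z^N)_i\le r_i^2/(4w_i)$. As $h^Tx\ge0$, we conclude that

$$\hat h^Tp^N=h^Tp^N+y^TF\le C. \tag{4.7}$$

By (3.8), $\tau\|g\|_x\le b\|p^N\|_x$. Hence (4.3), (4.6) and (4.7) give $V_{k+1}\le(1+C\rho_k)V_k$. Since $\sum_k\rho_k<\infty$, the sequence $V_k$ is bounded. Then
$$\|\Delta x_k\|_{x_k}\le\rho_k\|p_k^N\|_{x_k}\le C\rho_k,$$
which contradicts Lemma 4.1(c). □

It follows that the distance of $x_k$ from the solution set tends to zero. Indeed, $|\min\{s_i,(Ms+q)_i\}|\le\sqrt{w_i}+|F_i|$, and the piecewise affine residual on the left gives a local error bound by Robinson's theorem [11].

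We turn to infeasible problems. In this case (4.1) implies

$$F^*\le0,\qquad M^TF^*\ge0,\qquad q^TF^*=\|F^*\|^2>0,$$

so $F^*$ is a Farkas certificate. The residuals of CLIP are multiples of $F_0$ and in general cannot approach $F^*$. The scaled direction removes this obstruction.

**Theorem 4.2.** *Let problem (1.1) be monotone and infeasible, and let $\{x_k\}$ be generated by PLIP(1) or GIP from any $x_0>0$. Then $F_k\to F^*$.*

**Proof.** Since $\|H_k\|\ge\|F^*\|>0$, Lemmas 4.1 and 4.2 apply.

We first show that $\|p^N\|_x\le C$ at every iteration with $a>0$. Such an iteration occurs only in PLIP(1), and it has $\cos\nu\ge\hat\nu$. So $\|\nabla\psi\|\,\|p^N\|\le2\psi_0/\hat\nu$ by (2.4). From $\nabla\psi=2A^TF+2(Zw,Sw)$ we get $\|\nabla\psi\|\ge2\underline w\|x\|-C$. Thus, when $\|x\|$ exceeds a suitable constant,
$$\|p^N\|_x\le\underline w^{-1/2}\|x\|\,\|p^N\|\le C.$$
The remaining iterates lie in a compact subset of the open orthant, where the bound is clear. By (4.2), the last term of (4.3) is therefore at most $C\rho_kV_k$.

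Next, (2.3), (2.4) and (3.7) give

$$\delta\ge-b\,\nabla\psi^Td=b\big(t\|g\|_x^2-2F^TAd^0-2w^Tr\big)\ge\tau\|g\|_x^2-Cb\|g\|_x.$$

Multiplying by $\tau$ and solving the quadratic inequality for $\tau\|g\|_x$, we find

$$\tau\|g\|_x\le Cb+\sqrt{\tau\delta},\qquad\text{and hence}\qquad \|\Delta x\|_x\le C\rho+\sqrt{\tau\delta}. \tag{4.8}$$

Suppose that $\|F_k-F^*\|\ge\varepsilon>0$ for all large $k$. By (4.3), (4.8) and the arithmetic–geometric mean inequality,

$$V_{k+1}\le(1+C\rho_k)V_k-\tfrac12\varepsilon^2\tau_k+C\varepsilon^{-2}\delta_k$$

for these $k$. Since $\rho_k$ and $\delta_k$ are summable, $V_k$ is bounded, and summing the inequality gives $\sum_k\tau_k<\infty$. Then (4.8) contradicts Lemma 4.1(c). Hence $\liminf_k\|F_k-F^*\|=0$.

Finally, $Z\Delta s+S\Delta z=\rho r$ implies
$$w_i^+\le w_i+\rho r_i+\rho^2r_i^2/(4w_i)\le w_i+C\rho.$$
The increases of each component of $w_k$ are thus summable, so $w_k$ converges. As $\psi_k$ converges, so does $\|F_k\|$, and its limit must be $\|F^*\|$. By (4.1), $\|F_k-F^*\|^2\le\|F_k\|^2-\|F^*\|^2\to0$. □

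## 5. Examples of failure

In this section we show that Theorem 4.1 requires $\theta=1$ and does not extend to $P_*$-matrices. Let

$$l_1=(1,0),\quad l_2=(0,1),\quad l_3=(-1,2),\quad l_4=(-2,3),\qquad c=(3,1).$$

Given $m_3,m_4>0$, let $B$ be the matrix with rows $m_3l_3^T$ and $m_4l_4^T$, and put $m_1=m_2=1$. Given $\Lambda=\operatorname{diag}(1,1,\Lambda_3,\Lambda_4)\succ0$, consider (1.1) with

$$M=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix}\Lambda,\qquad q=(3,1,-1,0). \tag{5.1}$$

The matrix $\Lambda M$ is skew-symmetric, so $M+D$ is nonsingular at every $x>0$. The problem is strictly feasible: take $s_1=s_2$ large and $s_3,s_4$ small. Its unique solution is strictly complementary and has $s=\frac1{2m_3}(0,1,1/\Lambda_3,0)$. Each example also specifies a reference vector $\bar w$.

**Example 1** ($0\le\theta<1$). Let $\Lambda=I$, $\bar w=(1,1,116,30)$ and $m_j=(100/\bar w_j^{\theta})^{1/(2-2\theta)}$ for $j=3,4$. Then (5.1) is monotone and expresses the optimality conditions of a linear program. For $\theta=0$ this program is

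$$\begin{aligned}\min\quad&3s_1+s_2\\ \text{s.t.}\quad&-10s_1+20s_2\ge1,\\ &-20s_1+30s_2\ge0,\\ &s_1\ge0,\ \ s_2\ge0.\end{aligned}$$

**Example 2** ($\theta=1$). Let $m_3=m_4=1$, $\bar w=(1,1,100,100)$ and $\Lambda=\operatorname{diag}(1,1,1.16,0.3)$. Then $M$ is a $P_*$-matrix, being a positive diagonal scaling of a monotone one.

In both examples

$$\Lambda\bar w=(1,1,116,30),\qquad \omega:=\big(\bar w_j^\theta m_j^{2-2\theta}\big)_{j=1}^4=(1,1,100,100). \tag{5.2}$$

We group the unknowns into primal and dual vectors $u=(s_1,s_2,z_3,z_4)$ and $v=(z_1,z_2,s_3,s_4)$, so that $w_j=u_jv_j$. Put $L=\binom IB$, $Q=(B\ \ {-I})$ and $e_1=(1,0)$. Then $\ker Q=\operatorname{range}L$, and $F=(F^d,F^p)$ with

$$F^d=c-L^T\Lambda v,\qquad F^p=Qu-e_1.$$

We will show that, for large $u$, the iterates zigzag across the affine space $F^p=0$ and drift slowly along it. The drift is governed by the planar vector field $\Phi(\eta,w)=-\mathcal G^{-1}\mathcal Kc$, where

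$$\mathcal G=\sum_jw_j^\theta m_j^{2-2\theta}(l_j^T\eta)^{-2\theta}\,l_jl_j^T,\qquad \mathcal K=\sum_j\Lambda_jw_j(l_j^T\eta)^{-2}\,l_jl_j^T.$$

The next lemma states that this field has a stable outgoing ray.

**Lemma 5.1.** *We have $\Phi((1,1),\bar w)=(1,1)$. Further, there are $\varepsilon\in(0,1/8)$ and $\varepsilon_1\in(0,1/2)$ such that, for $\eta=(1,\varphi)$ and $\|w-\bar w\|\le\varepsilon_1$,*

$$\Phi_1\ge\tfrac12\ \ \text{if }|\varphi-1|\le2\varepsilon,\qquad (\varphi-1)(\Phi_2-\varphi\Phi_1)<0\ \ \text{if }\varepsilon\le|\varphi-1|\le2\varepsilon.$$

**Proof.** Let $w=\bar w$ and $\pi_j=-\Lambda_j\bar w_jl_j^Tc$, so that $\pi=(-3,-1,116,90)$. Then

$$\mathcal G\,(\Phi-\eta)=\sum_j\big[\pi_j(l_j^T\eta)^{-2}-\omega_j(l_j^T\eta)^{1-2\theta}\big]l_j.$$

At $\bar\eta=(1,1)$ all the numbers $l_j^T\bar\eta$ equal one, and the right-hand side is $-4l_1-2l_2+16l_3-10l_4=0$. So $\Phi(\bar\eta,\bar w)=\bar\eta$. Differentiating at $\bar\eta$ gives $\Phi'-I=-\mathcal G^{-1}\Sigma$, where

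$$\Sigma=\sum_j\big(2\pi_j+(1-2\theta)\omega_j\big)l_jl_j^T\ \succeq\ \sum_j(2\pi_j-\omega_j)l_jl_j^T=\begin{pmatrix}445&-744\\-744&1245\end{pmatrix}.$$

The last matrix has determinant $489$ and is positive definite. Hence $\mathcal G^{-1}\Sigma$ has positive eigenvalues. Since $\Sigma\bar\eta=(3-2\theta)\mathcal G\bar\eta$, the vector $\bar\eta$ is a right eigenvector. The row vector $(-1,1)$ annihilates $\bar\eta$, and is therefore a left eigenvector. At $\varphi=1$ the function $\Phi_2-\varphi\Phi_1$ vanishes, and its derivative is
$$(-1,1)(\Phi'-I)\binom01<0.$$
The claims follow by continuity, choosing first $\varepsilon$ and then $\varepsilon_1$. □

Now we introduce coordinates that separate the drift from the zigzag. Let
$$\Theta=\operatorname{diag}(v_j/u_j),\qquad \Gamma=\Theta^\theta+\Theta^{2-\theta}.$$
In the variables $(u,v)$, the vectors of $T$ are $p=(p_u,-\Theta p_u)$, and they satisfy $\|p\|_{x,\theta}^2=p_u^T\Gamma p_u$. Define

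$$\Pi=(L^T\Gamma L)^{-1}L^T\Gamma,\qquad \eta=\Pi u=R\,(1,\varphi),$$

where we only consider points with $R=\eta_1>0$. Further, set

$$G=R^{2\theta}\Gamma,\qquad J=QG^{-1}Q^T,\qquad f^0=R^2\Theta\Lambda LF^d,\qquad f=R^2Q^TF^p+f^0,$$

$$\xi=J^{-1}QG^{-1}f=R^2F^p+J^{-1}QG^{-1}f^0. \tag{5.3}$$

For $p\in T$ we have $\nabla\psi^Tp=2R^{-2}f^Tp_u$. Write $\|f\|_*^2=f^TG^{-1}f$ and
$$f^1=f-Q^T\xi=(I-Q^TJ^{-1}QG^{-1})f^0.$$
Since $QG^{-1}f^1=0$,

$$\|f\|_*^2=\xi^TJ\xi+\|f^1\|_*^2. \tag{5.4}$$

For constants $0<\underline\xi<\bar\xi$ and $\bar R$, to be chosen later, let $\mathcal U$ be the open set of points $x>0$ such that

$$R>\bar R,\quad \|F^p\|<1,\quad |\varphi-1|<2\varepsilon,\quad \|w-\bar w\|+R^{-1/2}<\varepsilon_1,\quad \underline\xi<\|\xi\|<\bar\xi. \tag{5.5}$$

Below, the symbols $O$, $o$ and $\asymp$ refer to $R\to\infty$ and are uniform on $\mathcal U$. They may depend on $\underline\xi$ and $\bar\xi$. We call a bound *universal* if it holds for all large $R$ with constants independent of $\underline\xi$ and $\bar\xi$. The quantities $\Phi$, $\mathcal G$ and $\mathcal K$ are evaluated at $((1,\varphi),w)$.

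**Lemma 5.2.** *If $x\in\mathcal U$ and $R$ is large enough, the first trial step of PLIP($\theta$) is $t^*d$. The point $x^+=x+t^*d$ is positive and satisfies (2.1). Moreover,*

$$\eta^+-\eta=\frac{\tau}{\iota R^2}\big(\Phi+o(1)\big),\qquad \xi^+=\xi-\tau J\xi+O(R^{-1}), \tag{5.6}$$

$$w^+-w=O(R^{-4}),\qquad F^p(x^+)=O(R^{-2}). \tag{5.7}$$

*Here $\iota=1$ if $\theta<1$, $\iota=2$ if $\theta=1$, and*

$$\tau=\frac{\|f\|_*^2+\kappa\|f\|_*}{\|J\xi\|^2}\asymp1, \tag{5.8}$$

*where $\kappa$ and the eigenvalues of $J$ lie between universal positive bounds. The norm $\|f^1\|_*$ is universally bounded.*

**Proof.** The matrix $\Pi$ is bounded by Lemma 2.2. Since $u=L(s_1,s_2)-(0,e_1+F^p)$ and $\Pi L=I$,

$$u-L\eta=-(I-L\Pi)(0,\,e_1+F^p)=O(1).$$

As $l_j^T(1,\varphi)\ge1/4$, it follows that $u_j\asymp R$ and $v_j\asymp R^{-1}$, and that

$$F^d=c+O(R^{-1}),\qquad R^2L^T\Lambda\Theta L=\mathcal K+O(R^{-1}),\qquad L^TGL=\iota\,\mathcal G+o(1). \tag{5.9}$$

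The eigenvalues of $G$ and $J$ lie between universal positive bounds, and $f^0$ and $f^1$ are universally bounded. By (5.3) and (5.4), $F^p=O(R^{-2})$ and $\|f\|_*\asymp1$.

The Newton equations are
$$Qp_u^N=-F^p,\qquad L^T\Lambda p_v^N=F^d,\qquad p_v^N=(r_j/u_j)_j-\Theta p^N_u.$$
The first gives $p^N_u=Lp'+O(R^{-2})$ for some $p'\in\mathbb R^2$. The other two then give $L^T\Lambda\Theta Lp'=-c+O(R^{-1})$. Hence

$$p_u^N=-R^2L\mathcal K^{-1}c+O(R),\qquad p_v^N=O(1).$$

Since $\|\nabla\psi\|\asymp R$, (2.4) yields $\cos\nu=O(R^{-3})$. For large $R$, Step 4 therefore selects the node $t^*d$.

Next we compute $d$. The numbers $v_j(d_u^0)_j$ and $u_j(d_v^0)_j$ have the same sign and sum to $r_j$. So $d_u^0=O(R)$, $d_v^0=O(R^{-1})$ and $F^TAd^0=O(R^{-1})$. By (3.2),

$$d_u=d_u^0-R^2\varrho\,\frac{G^{-1}f}{\|f\|_*},\qquad d_v=O(1),$$

where
$$\varrho=R^{-2}\|G^{1/2}(p_u^N-d_u^0)\|=\|G^{1/2}L\mathcal K^{-1}c\|+O(R^{-1}).$$
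Put $\kappa=-w^Tr/\varrho$. By (2.3), it lies between universal positive bounds. Using $QG^{-1}f=J\xi$, we obtain

$$-\tfrac12\nabla\psi^Td=\varrho\,(\|f\|_*+\kappa)+O(R^{-1}),\qquad \|H'd\|^2=R^4\varrho^2\frac{\|J\xi\|^2}{\|f\|_*^2}+O(R^3).$$

The first term in the definition of $t^*$ is thus of order $R^{-4}$, while the second is bounded away from zero. So $t^*$ equals the first term, and the step $\Delta x=t^*d$ satisfies

$$\Delta u=-R^{-2}\tau\,G^{-1}f+O(R^{-3}),\qquad \Delta v=O(R^{-4}). \tag{5.10}$$

In particular $x^+>0$. Since $w^+_j-w_j=t^*r_j+\Delta u_j\Delta v_j$, we also get (5.7).

The scalar $t^*$ minimizes $\|H+tH'd\|^2$, and the only nonlinear terms in $H(x^+)$ are $\Delta u_j\Delta v_j=O(R^{-6})$. Therefore
$$\psi(x^+)=\psi+\tfrac12\nabla\psi^T\Delta x+O(R^{-6}).$$
As $-\nabla\psi^T\Delta x\asymp R^{-4}$ and $\alpha<1/2$, condition (2.1) holds for large $R$.

Finally, the relative change of each component of $x$ is $O(R^{-3})$, so $\Pi^+-\Pi=O(R^{-3})$. Since $\Pi^+L=I$ and $\Pi(u-L\eta)=0$,

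$$\eta^+-\eta=\Pi^+\Delta u+(\Pi^+-\Pi)(u-L\eta)=-R^{-2}\tau(L^TGL)^{-1}L^Tf+O(R^{-3}).$$

Here $L^Tf=L^Tf^0=\mathcal Kc+O(R^{-1})$, and (5.9) gives the first formula in (5.6). The relative change of $R$ is then $O(R^{-3})$ as well. Hence (5.3) yields $\xi^+=\xi+R^2Q\Delta u+O(R^{-3})$, and the second formula follows from (5.10). □

**Theorem 5.1.** *Let $\theta\in[0,1]$, and fix any values of the parameters $\alpha,\gamma,\chi,\bar\sigma,\hat\beta,\hat\nu$ allowed in Sections 2 and 3. Apply PLIP($\theta$) to Example 1 if $\theta<1$, and to Example 2 if $\theta=1$. There is a nonempty open set of positive starting points, which includes points with $F^p=0$, from which*

$$F_k\to(3,1,0,0),\qquad (u_k)_j\asymp k^{1/3}\quad(j=1,\dots,4)\qquad\text{as }k\to\infty.$$

**Proof.** We choose the constants in (5.5) so that $\mathcal U$ is nonempty and invariant.

Let $\tilde\xi=\xi-\tau J\xi$. By (5.4) and (5.8),
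$$(J\xi)^T\tilde\xi\le-\kappa\|f\|_*,\qquad \|J\xi\|\le\|J\|^{1/2}\|f\|_*.$$
Hence $\|\tilde\xi\|\ge\kappa\|J\|^{-1/2}$. For an upper bound, write

$$\tilde\xi=\left(\xi-\frac{\xi^TJ\xi}{\|J\xi\|^2}J\xi\right)-\frac{\|f^1\|_*^2+\kappa\|f\|_*}{\|J\xi\|^2}J\xi.$$

The term in parentheses has norm at most $(1-\operatorname{cond}(J)^{-2})^{1/2}\|\xi\|$. So there are universal constants $C_1,C_2>0$ and $\vartheta\in(0,1)$ such that

$$C_1\le\|\tilde\xi\|\le\vartheta\|\xi\|+C_2(1+1/\|\xi\|). \tag{5.11}$$

Consider now the points with $s_1=s_2$, $F^p=0$ and $w=\bar w$, and let $s_1\to\infty$. Along this curve $R\to\infty$ and $\varphi\to1$, while $G$, $f^0$ and $\xi$ converge. The limit $\xi^\infty$ of $\xi$ is not zero. Otherwise, in the limit, $G^{-1}f^0\in\ker Q$, so that $G^{-1}f^0=Lp'$ with
$$p'=(L^TGL)^{-1}L^Tf^0=-(1,1)/\iota.$$
This is impossible, because the first two components of $G^{-1}f^0$ are positive.

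Choose $\underline\xi<\min\{C_1,\|\xi^\infty\|\}$, and then $\bar\xi>\|\xi^\infty\|$ such that
$$\vartheta\bar\xi+C_2(1+1/\underline\xi)<\bar\xi.$$
For every $\varepsilon_1$ and $\bar R$, the set $\mathcal U$ contains a tail of the above curve.

On $\mathcal U$ we have $\|w-\bar w\|<\varepsilon_1$ and $F=(c,0)+O(R^{-1})$. Since $\gamma<1$, we may take $\varepsilon_1$ so small and $\bar R$ so large that (2.2) holds whenever $x_0$ and $x^+$ both belong to $\mathcal U$.

Let $x\in\mathcal U$, and let $x^+$ be the trial point of Lemma 5.2. After a further increase of $\bar R$, all the conditions (5.5) hold at $x^+$:

- By Lemma 5.1 and (5.6), $R^+-R\asymp R^{-2}$. In particular $R^+>\bar R$.
- By (5.7), $\|F^p(x^+)\|<1$.
- By (5.6), $\varphi^+-\varphi=\tau(\iota R^2R^+)^{-1}\big(\Phi_2-\varphi\Phi_1+o(1)\big)$. This is smaller than $\varepsilon$ in absolute value, and it has the sign of $1-\varphi$ if $|\varphi-1|\ge\varepsilon$. So $|\varphi^+-1|<2\varepsilon$.
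- The decrease of $R^{-1/2}$ is of order $R^{-7/2}$, and it exceeds $\|w^+-w\|=O(R^{-4})$.
- By (5.6) and (5.11), $\underline\xi<\|\xi^+\|<\bar\xi$.

Thus, if $x_0\in\mathcal U$, the first trial step is accepted at every iteration and all iterates lie in $\mathcal U$. Since $R_{k+1}^3-R_k^3\asymp1$, we have $R_k\asymp k^{1/3}$, and both conclusions follow. □

In Example 1 the primal iterates are eventually feasible for the linear program, and their objective value tends to $+\infty$. CLIP solves the same problem from the same starting points, by Theorem 4.1. A smaller threshold $\hat\nu$ only requires a larger $\bar R$. There is no conflict with [3, Theorem 4.2], whose boundedness assumptions fail here.

The field $\Phi$ also explains the role of the scaling. If $\Lambda=I$ and $\theta=1$, then $\mathcal G=\mathcal K$ and $\Phi=-c$, so the drift decreases the objective. In the two examples these matrices differ, and the field can point uphill.

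Theorems 4.1 and 5.1 together answer the question of the Introduction.

**Corollary 5.1.** *Let $\theta\in[0,1]$, with parameters as in Sections 2 and 3. The PLIP($\theta$) method gives $\|H_k\|\to0$ on every feasible monotone LCP from every positive starting point if and only if $\theta=1$.*
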